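# Under weak drift, haplotype data are interchangeable with a drift matrix observed in independent noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $N$ haploid genomes typed in independent blocks of common haplotypes. Let $L$ be the number of haplotypes per block minus one, summed over blocks, and let $F$ be the matrix of pairwise drift, of any rank. Suppose that drift is nearly normal with variance at most $f$, that $L\ge N(\log L)^{10}$, and that $LN^3f^4\to0$. With known ancestral frequencies, we convert the data in polynomial time into $F$ plus independent normal noise of precision $(1-\varepsilon)L$. We also convert such a matrix of precision $(1+\varepsilon)L$ back into the data. Both errors vanish in total variation for every fixed $\varepsilon>0$. At the scale of the PCA threshold, a reference panel of slightly more than logarithmic size can replace the known frequencies, and the first conversion then returns the relative drift. As a consequence, for a fixed number of equal populations and polynomial $L$, an efficient method can beat the PCA threshold if and only if one can beat the spectral threshold in the Gaussian block model.

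## Introduction

Lawson et al. (2012, Text S4) argued, by expanding likelihoods, that genotypes at $L$ unlinked markers behave like an $N\times N$ matrix of independent normal entries, centred on the relative drift and with variance $1/L$. This picture underlies the multinomial likelihood of fineSTRUCTURE. They also expected model-based methods such as STRUCTURE (Pritchard et al. 2000) to find structure only where principal components analysis (PCA) has a signal.

The PCA matrix itself does not have independent entries. Even for normal data without structure, it is close in total variation to a matrix with independent normal entries only when $L\gg N^3$ (Jiang and Li 2015; Bubeck et al. 2016). We show that the picture is nevertheless correct as a description of the *data*, almost down to $L=N$. The data and the idealized matrix can each be manufactured from the other.

All results below assume independent blocks, common haplotypes, nearly normal drift, $L\ge N(\log L)^{10}$ and $LN^3f^4\to0$. Ancestral frequencies are either known or described by a panel of size $R\gg\log L+LNf^2$. Trees, admixture and migration are allowed, with any number of populations.

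**Proposition 1.** The data are indistinguishable from a model in which each individual copies linearly from earlier individuals. The weights $B(F)$ depend only on $F$.

**Proposition 2.** Noisy observations of $F$ and of $B(F)$ can be converted into each other with an arbitrarily small relative loss of precision.

**Proposition 3.** With known ancestral frequencies, the data can be converted into $F$ plus independent noise of precision $(1-\varepsilon)L$. With only a panel, the same holds for the relative drift, provided $Lf^2\log N\to0$.

**Proposition 4.** Conversely, $F$ plus independent noise of precision $(1+\varepsilon)L$ can be converted into the data.

**Proposition 5.** If $Lf^2\log N\to0$, the data can be converted into counts that obey the fineSTRUCTURE multinomial model, with an explicit scaling factor for haplotype blocks.

Propositions 3 and 4 together are the main result. They compare experiments in the sense of Le Cam (1986), with a relative slack $\varepsilon$, and the conversions run in polynomial time.

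The closest earlier work treats normal data with a single sparse spike. Brennan and Bresler (2019) reduced the spiked Wigner model to the spiked covariance model in some regimes. Bresler and Harbuzova (2025) gave reductions in the other direction, using Gram–Schmidt orthogonalization. In our notation, their equivalence covers the whole conjecturally hard region when $L\gg N^3$, with partial results for smaller $L$, and it tracks signal strength up to subpolynomial factors. For binary data, Carpentier and Verzelen (2026) describe a map from Bernoulli mixtures to Gaussian mixtures that loses a factor of order $\sqrt{\log N}$ in separation. Liese et al. (2016) prove a Gaussian equivalence for the mixture Rasch model. Here the data are discrete, the rank is unrestricted and no constant factor is lost. The last point is needed to compare sharp thresholds such as that of Patterson et al. (2006).

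Several devices are borrowed. Generating individuals in sequence follows Li and Stephens (2003). We also use Skorokhod's embedding, the bridge process of Föllmer (1985), Gaussian cloning (Brennan et al. 2018) and online debiasing (Deshpande et al. 2018). The simulation step in Section 4 is akin to adaptive composition of Gaussian measurements (Smith and Thakurta 2022).

## Notes on notation

We write $|\cdot|$ for Euclidean length, $\|\cdot\|$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms, and $\|\cdot\|_r$ for the $L^r$ norm of a random variable. The vector of ones is $\mathbf 1$, and $\Pi=I-\mathbf 1\mathbf 1^T/N$. For a matrix $H$, the strictly upper triangular part is $\mathcal UH$. The leading block of order $j-1$ is $H_{<j}$, and the first $j-1$ entries of column $j$ are $H_{<j,j}$. For a probability vector $p$, put $V(p)=\operatorname{diag}p-pp^T$.

Limits are taken as $L\to\infty$, and $\varepsilon\in(0,1/4)$ is fixed. Constants $C,c$ depend only on $\varepsilon$ and on the constants $\eta,C_0$ below. A quantity is *negligible* if, for any prescribed $\kappa$, the constants in our constructions can be chosen to make it $O(L^{-\kappa})$.

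One observation *can be turned into* another if a randomized procedure maps the law of the first to within $o(1)$ in total variation of the law of the second, uniformly in the unknown parameters. The procedure does not know $F$ or the law of the drift. It must take a number of steps polynomial in $L$. A step is an arithmetic operation or a draw from an explicit one-dimensional distribution.

A *reading* of a matrix $H$ with noise $s$, or precision $s^{-2}$, is $H$ plus independent $\mathcal N(0,s^2)$ entries. For symmetric or strictly upper triangular matrices, only the entries above the diagonal are read unless we say otherwise. We use three elementary operations.

- We may *top up* normal noise to any larger known covariance by adding independent noise.
- We may split a reading into independent readings whose precisions have the original total, by sampling them conditionally on their weighted mean.
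- We may add independent readings.

In particular, a reading of a symmetric matrix with zero diagonal gives a reading of all $N^2$ entries with $\sqrt2$ times the noise.

We use the following standard facts.

- For $D\le n$, the singular values of a $D\times n$ standard normal matrix lie in $\sqrt n\pm(\sqrt D+t)$, except with probability $2e^{-t^2/2}$ (Davidson and Szarek 2001).
- Independent centred symmetric $D\times D$ matrices with $\|X_l\|\le b$ and $\|\sum\mathbb EX_l^2\|\le v$ satisfy $\mathbb P(\|\sum X_l\|>t)\le2D\exp(-t^2/(2v+2bt/3))$ (Tropp 2012).
- A Beta$(a,b)$ variable is sub-Gaussian with variance proxy $1/(4(a+b+1))$ (Marchal and Arbel 2017).

## Definitions and Initial Assumptions

There are $N\ge2$ haploid individuals and $M$ blocks. Block $l$ has $d_l+1\ge2$ possible haplotypes, and
$$L=\sum_{l=1}^M d_l .$$
For unlinked SNPs, $L=M$. We omit $l$ when discussing one block.

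A block has an ancestral frequency vector $p$. Drift produces a frequency vector $P_i$ for each individual $i$. Given these vectors, the observed haplotypes $h_i$ are independent with laws $P_i$. Let $x_i$ be the indicator vector of $h_i$.

**A1. Independent blocks.** Different blocks are independent. Haplotypes act as alleles, so markers within a block may be in any linkage disequilibrium. Recombination and mutation within a block since the ancestral population are not modelled.

**A2. Common haplotypes with roughly known frequencies.** We have $p\sim\text{Dirichlet}(R\pi)$, where $R$ and the probability vectors $\pi=\pi_l$ are known and $\min\pi\ge\eta>0$. We require $R/(\log L+LNf^2)\to\infty$. This law is the posterior from a Dirichlet prior and a panel of about $R$ ancestral haplotypes. The case $R=\infty$ means that $p=\pi$ is known.

**A3. Nearly normal drift.** Conditionally on any $p$ with $\min p\ge\eta/4$,
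$$\mathbb EP_i=p,\qquad \operatorname{Cov}(P_i)\preceq fV(p),\qquad \operatorname{Cov}(P_i,P_j)=F_{ij}V(p)\quad(i\ne j).$$
The bound $f$ is known. The matrix $F$ does not depend on the block or on $p$. The drift can also be coupled to centred, jointly normal vectors $\gamma_i$ so that
$$\|P_i-p-\gamma_i\|_r\le C_0rf\qquad(r\ge2).$$

**A4. More loci than individuals.** $L\ge N(\log L)^{10}$.

**A5. Weak drift.** $LN^3f^4\to0$.

**A6. (Used only where stated.)** $Lf^2\log N\to0$.

Section 1 verifies A3 for the usual models. The PCA threshold lies at $f\asymp(NL)^{-1/2}$. At that scale, with $N\to\infty$, A5 and A6 follow from A4, and A2 asks only that $R\gg\log L$.

We set $F_{ii}=0$ and call $\tilde F=\Pi F\Pi$ the *relative drift*. By A3, $|F_{ij}|\le f$. Increasing $f$ if necessary, we assume $f\ge L^{-2}$. Assumptions A4 and A5 give
$$Nf=o\big((\log L)^{-5/2}\big).\tag{1}$$

Let $\Phi$ be symmetric with zero diagonal and entries bounded by $4f$. Its *copying weights* $B=B(\Phi)$ form the strictly upper triangular matrix with $B_{<j,j}=(I+\Phi_{<j})^{-1}\Phi_{<j,j}$. Equivalently,
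$$\mathcal U\Phi=B+\mathcal U(\Phi B).\tag{2}$$
By (1), $|B_{ij}|\le8f$ for large $L$.

For a probability vector $q$ on $\{1,\dots,d+1\}$ with $\min q\ge\eta/4$, put $\bar q_v=\sum_{a\ge v}q(a)$. For $v=1,\dots,d$ define the contrasts
$$\xi_v(h)=\begin{cases}0,&h<v,\\ \sqrt{\bar q_{v+1}/(q(v)\bar q_v)},&h=v,\\ -\sqrt{q(v)/(\bar q_v\bar q_{v+1})},&h>v.\end{cases}$$
They are bounded by $C$ and form an orthonormal basis of the functions with mean zero under $q$. Write $\xi_v[y]=\sum_a\xi_v(a)y(a)$. Any probability vector $g$ equals $q(1+m\cdot\xi)$, where $m_v=\xi_v[g-q]$. If the coordinates of $y$ and of $y'$ sum to zero, then
$$\sum_v\xi_v[y]\,\xi_v[y']=\sum_a y(a)y'(a)/q(a).\tag{3}$$

## 1: Weak drift and linear copying

In the *linear copying model*, blocks are independent and $p$ is drawn as in A2. If $\min p\ge\eta/4$, the law of $h_j$ given $p$ and the earlier individuals is
$$g_j=p+\sum_{i<j}B_{ij}(x_i-p),\qquad B=B(F).$$
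For other $p$ we take $g_j=p$. By (1), $g_j$ is a probability vector.

### Proposition 1: the data follow the linear copying model

*Under A1–A5, the total variation distance between the law of the data and the linear copying model is at most $C(LN^3f^4)^{1/2}$ plus a negligible term.*

**Proof:**

The probability that some block has $\min p<\eta/4$ is at most $CLe^{-cR}$, which is negligible. Fix one block and condition on $p$ with $\min p\ge\eta/4$. Use the contrasts for $q=p$, and put $\delta_{iv}=\xi_v[P_i]$.

Fix $j$ and write $\beta_i=B_{ij}$. Define
$$m=\mathbb E[\xi(h_j)\mid h_1,\dots,h_{j-1}],\qquad \ell=\sum_{i<j}\beta_i\xi(h_i).$$
The two conditional laws of $h_j$ are $p(1+m\cdot\xi)$ and $p(1+\ell\cdot\xi)$. Their chi-square divergence is at most $2|m-\ell|^2$. By the chain rule for relative entropy and Pinsker's inequality, it suffices to show that
$$\mathbb E|m-\ell|^2\le CN^2f^4.\tag{4}$$

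*A lower bound on the density.* By A3, the $\delta_{iv}$ and their normal approximations have $L^r$ norms at most $C\sqrt{rf}$ for $2\le r\le\max(N,4)$. Relative to independent draws from $p$, the earlier individuals have density
$$\Lambda=\mathbb E_\delta\prod_{i<j}(1+\delta_i\cdot\xi(h_i)).$$
Let $G$ be the event that $|\delta_i\cdot\xi(a)|\le1/2$ for all $i$ and $a$. Fourth moments give $\mathbb P(G^c)\le CNf^2$. Since $\mathbb E\delta_i=0$, this gives $|\mathbb E[\delta_i1_G]|\le CN^{1/2}f^{3/2}$. Apply Jensen's inequality on $G$, with $\log(1+t)\ge t-t^2$. For every configuration,
$$\Lambda\ge\mathbb P(G)\exp\{-C(Nf)^{3/2}-CNf\}\ge\tfrac12 .$$

*Expansion.* Let $\alpha$ consist of a set $S\subseteq\{1,\dots,j-1\}$ of size $r$ and an index $w_i$ for each $i\in S$. Put $\xi_\alpha=\prod_{i\in S}\xi_{w_i}(h_i)$ and $\delta_\alpha=\prod_{i\in S}\delta_{iw_i}$. Parseval's identity for $\Lambda(m_v-\ell_v)$, with $\Lambda\ge1/2$, gives
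$$\mathbb E(m_v-\ell_v)^2\le2\sum_\alpha c_\alpha^2,\qquad c_\alpha=\mathbb E[(\xi_v(h_j)-\ell_v)\xi_\alpha].$$
We have $c_\alpha=0$ for $r=0$ by centring, and for $r=1$ by (2).

For $r\ge2$, put $\mu_i=1_{\{w_i=v\}}\mathbb E\delta_{\alpha\setminus i}$. For $k\notin S$,
$$\mathbb E[\delta_{kv}\delta_\alpha]=\sum_{i\in S}F_{ki}\mu_i+O\big((Crf)^{r/2+1}\big).\tag{5}$$
To see this, apply Gaussian integration by parts to the normal approximations. Replacing the factors one at a time and using Hölder's inequality changes a moment with $t$ factors by at most $(Ctf)^{(t+1)/2}$. Use this with $t=r+1$, $r-1$ and $2$, absorbing powers of $r$ into $C^r$.

Since $\mathbb E[\xi_v(h_i)\xi_w(h_i)\mid\delta]=1_{\{v=w\}}+O(|\delta_i|)$,
$$c_\alpha=\mathbb E[\delta_{jv}\delta_\alpha]-\sum_{k<j,\,k\notin S}\beta_k\mathbb E[\delta_{kv}\delta_\alpha]-\sum_{i\in S}\beta_i\mu_i+O\big((Crf)^{r/2+1}\big).$$
Insert (5) and use $\sum_k|\beta_k|\le1$. By (2), the coefficient of $\mu_i$ is
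$$F_{ji}-\beta_i-\sum_{k<j,\,k\notin S}\beta_kF_{ki}=\sum_{k\in S}\beta_kF_{ki}=O(rf^2).$$
As $|\mu_i|\le(Crf)^{(r-1)/2}$, we get $|c_\alpha|\le(Crf)^{r/2+1}$. There are at most $(eNd/r)^r$ indices of size $r$. Therefore
$$\sum_\alpha c_\alpha^2\le\sum_{r\ge2}(CNf)^r(Crf)^2\le CN^2f^4,$$
which proves (4). ∎

### Discussion of Proposition 1

Assumption A3 covers neutral Wright–Fisher diffusions started from $p$, with any deterministic history of splits, admixture, migration and size changes.

Let $c_k(s)$ be the coalescence rate in deme $k$ at time $s$. Let $a_{kk'}(t,s)$ be the probability that a lineage in $k$ at time $t$ was in $k'$ at the earlier time $s$. Put $\sigma(x)=(I-x\mathbf 1^T)\operatorname{diag}\sqrt x$, so that $\sigma\sigma^T=V$. The frequencies satisfy
$$X_k(t)-p=\sum_{k'}\int_0^t a_{kk'}(t,s)\sqrt{c_{k'}(s)}\,\sigma(X_{k'}(s))\,dZ_{k'}(s),$$
where the $Z_{k'}$ are independent Brownian motions.

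Take $f\ge\sup_{k,t}\sum_{k'}\int_0^t a_{kk'}^2c_{k'}\,ds$. The Burkholder–Davis–Gundy inequality gives $\|X_k(t)-p\|_r\le C\sqrt{rf}$. Define $\gamma$ by replacing $\sigma(X_{k'})$ with $\sigma(p)$. Since $\|\sigma(x)-\sigma(p)\|\le C|x-p|$, the same inequality bounds the error by $Crf$. The covariances have the required form, with $F_{ij}$ the probability that the two lineages coalesce before reaching the ancestral population. Convex combinations preserve these properties, so individuals may be admixed.

The Dirichlet$(\alpha p)$ drift of Balding and Nichols (1995) and Falush et al. (2003) is also covered. It is the stationary law of $dX=\frac\alpha2(p-X)dt+\sigma(X)dZ$, and the same argument applies with $f=1/\alpha$.

## 2: Copying weights and the drift matrix

The matrices $\mathcal UF$ and $B(F)$ agree to first order. At the PCA threshold, however, $L\|\mathcal UF-B(F)\|_{\rm F}^2$ can be of order $N^2/L$, so the difference cannot be ignored. By (2), the difference is a matrix product. Multiplying two readings produces correlated noise whose covariance is unknown. We first show how to avoid this.

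### Preliminary to Proposition 2: multiplying readings

*Let $H_1,H_2$ be $N\times N$ matrices of norm at most $\theta\le1$, where $N\le L$ and $\theta$ is known. Independent readings of all their entries, with noise $s\in[L^{-1/2},1]$, can be turned, with negligible error, into a reading of all entries of $H_1H_2$ with noise*
$$C(\log L)^2\,s\,\big(\theta+s\sqrt{N+\log L}\big).$$

**Proof:**

*Writing the product as a covariance.* Put $n=\lceil C(N+\log L)+\theta^2/s^2\rceil$ and $a=1/(10s\sqrt n)$. Draw an $N\times n$ standard normal matrix $Z_0$. Multiply the reading of $H_2$ on the right by $aZ_0$ and top up each row to identity covariance. This gives $Z_1$ below. Doing the same with $H_1$ and $aZ_1$ gives $Z_2$:
$$Z_1=aH_2Z_0+G_1,\qquad Z_2=aH_1Z_1+G_2 .$$
Here $G_1,G_2$ are fresh standard normal matrices. Topping up is possible when $\|Z_0\|,\|Z_1\|\le10\sqrt n$, which fails with negligible probability.

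Stack $Z_0,Z_1,Z_2$ into a $3N\times n$ matrix $X$. Its columns are independent $\mathcal N(0,I+\Psi)$ vectors. Since $a\theta\le1/10$, we have $\|\Psi\|\le1/4$. The lower left block of $\Psi$ is $a^2H_1H_2$.

*Readings of resolvents.* Put $X(t)=tX+Z^\circ(t)$, where the entries of $Z^\circ$ are independent standard Brownian bridges. We need only the times $t=h,2h,\dots,1$, where $1/h$ is a large power of $L$.

Each column has covariance $t'(I+t\Psi)$ between times $t'\le t$. Put $A_t=\Psi(I+t\Psi)^{-1}$. Comparing covariances shows that
$$X(t+h)-X(t)-hA_tX(t)$$
is independent of the process up to time $t$, and that its columns have covariance $h(I+hA_t)$. Replacing this covariance by $hI$ at every step costs relative entropy at most $CnNh$, which is negligible.

Except with negligible probability, $X(t)X(t)^T\succeq(tn/8)I$ at all these times. Given the process up to time $t$, the matrix
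$$h^{-1}\big(X(t+h)-X(t)\big)X(t)^T\big(X(t)X(t)^T\big)^{-1}$$
is then $A_t$ plus independent normal rows with known covariance at most $8(htn)^{-1}I$. Topping up gives readings of the $A_t$, for $t=h,\dots,1-h$, with variances $8/(htn)$. They are independent, because their conditional laws do not depend on the past.

*Extrapolating to $t=0$.* Let $\varphi_0,\varphi_1,\dots$ be the orthonormal polynomials for the weight $t$ on $[0,1]$. They are rescaled Jacobi polynomials, with $\max_{[0,1]}\varphi_r^2=\varphi_r(0)^2=2(r+1)^3$. Take $k=\lceil C\log L\rceil$ and $K(t)=\sum_{r<k}\varphi_r(0)\varphi_r(t)$. Then
$$\int_0^1tK(t)\,t^r\,dt=1_{\{r=0\}}\quad(r<k),\qquad \max|K|=\int_0^1tK(t)^2dt\le2k^4 .$$
Expanding $A_t=\sum_r(-t)^r\Psi^{r+1}$ gives
$$\Big\|\int_0^1tK(t)A_t\,dt-\Psi\Big\|\le Ck^44^{-k}.$$

Add the readings of $A_t$ with weights $htK(t)$. Markov's inequality for polynomials gives $|K'|\le Ck^6$, so the Riemann sums differ negligibly from the integrals. After topping up, we have a reading of $\Psi$ with noise $5k^2/\sqrt n$, up to a negligible shift. Divide its lower left block by $a^2$. The resulting noise is $500k^2s^2\sqrt n$, which is within the stated bound. ∎

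### Proposition 2: copying weights and drift are interchangeable

*Assume A4 and A5. Let $\Phi$ be symmetric with zero diagonal and entries bounded by $4f$, and let $L'\in[L/2,2L]$. A reading of either $\Phi$ or $B(\Phi)$ with precision $L'$ can be turned into a reading of the other with precision $(1-\varepsilon)L'$.*

**Proof:**

Write $B=B(\Phi)$. Starting from zero, consider the iterations
$$B^{(t+1)}=\mathcal U\Phi-\mathcal U(\Phi B^{(t)}),\qquad U^{(t+1)}=B+\mathcal U\big((U^{(t)}+U^{(t)T})B\big).$$
By (2), their fixed points are $B$ and $\mathcal U\Phi$. Both contract the largest entry of the error by a factor $CNf=o(1)$. All iterates therefore have entries $O(f)$ and norm $O(Nf)$. The error after $k=\lceil\log L\rceil$ steps is negligible. We use the first iteration when given $\Phi$ and the second when given $B$.

Split the input into a main reading of precision $(1-\varepsilon/2)L'$ and $2k$ equally precise auxiliary readings. The latter have noise $s\asymp\sqrt{(\log L)/L}$.

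Suppose we hold a reading of the current iterate with noise $2s$, independent of the unused readings. Together with one auxiliary reading, it gives full readings of both factors in the product, with noise $3s$. The preliminary result gives a reading of the product with noise
$$C(\log L)^2s\big(Nf+s\sqrt{N+\log L}\big)=o(L^{-1/2}),$$
by (1) and A4. Combine this with a second auxiliary reading and top up. We now hold the next iterate with noise $2s$.

In the last step, use the main reading in place of the second auxiliary reading. The result has precision $(1-\varepsilon/2-o(1))L'$, and we top it up. ∎

## 3: From haplotypes to the matrix

By Proposition 1 we may work in the linear copying model, and we do so throughout this section.

### Centring at a running frequency

In one block, put $n_j=R+j-1$ and $\omega_j=(1+1/n_j)^{1/2}$. Define the observable quantities
$$q_j=\pi+\frac1{n_j}\sum_{i<j}(x_i-\pi),\qquad y_j=\frac{x_j-q_j}{\omega_j}=\sum_iW_{ji}(x_i-\pi).$$
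This defines a known lower triangular matrix $W$. When $R=\infty$, we have $q_j=\pi$ and $W=I$. Direct multiplication gives
$$W(I+\mathbf 1\mathbf 1^T/R)W^T=I.\tag{6}$$
In particular $\|W\|\le1$ and $|W\mathbf 1|^2\le R$.

Given $p$ with $\min p\ge\eta/4$, induction using (2) shows that $\operatorname{Cov}(x_i,x_k\mid p)=(I+F)_{ik}V(p)$. Averaging over $p$, we obtain, up to negligible terms,
$$\mathbb E\,y_iy_k^T=\frac R{R+1}\Gamma_{ik}V(\pi),\qquad \Gamma=I+WFW^T.\tag{7}$$
The entries of $WFW^T$ are bounded by $4f$.

Given $p$, the vectors $x_j-g_j$ are bounded martingale differences. The vectors $x_j-p$ are obtained from them by a linear map of norm at most 2. By Azuma's inequality, $\sum a_i(x_i-p)$ is sub-Gaussian with scale $C|a|$ for every fixed $a$. Also $p-\pi$ is sub-Gaussian with scale $CR^{-1/2}$. Hence
$$\textstyle\sum_ia_iy_i\ \text{ and }\ q_j-\pi\ \text{ are sub-Gaussian with scales }C|a|\text{ and }CR^{-1/2}.\tag{8}$$

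Let $\mathbb E_j$ denote expectation given $h_1,\dots,h_{j-1}$, but not given $p$. Define
$$b_j=\omega_j\Gamma_{<j}^{-1}\Gamma_{<j,j},\qquad r_j=\mathbb E_jx_j-q_j-\sum_{i<j}b_{ji}y_i .$$
The vector $b_j$ has entries $O(f)$ and is the same in every block. By (7), $\mathbb E\,r_jy_i^T$ is negligible for $i<j$.

### First preliminary to Proposition 3: prediction is nearly linear

*Under A1–A5, $\|r_j\|_4\le Cf$ in the linear copying model.*

**Proof:**

If $R=\infty$, then $r_j=0$. Otherwise we integrate by parts in $p$.

Let $\partial_a$ be the derivative along the flow that multiplies $p(a)$ by $e^t$ and renormalizes. In log-odds coordinates this flow is a translation, and the prior density is proportional to $\prod_bp(b)^{R\pi(b)}$. Its logarithmic derivative is $R(\pi(a)-p(a))$.

Put $\kappa_k=1-\sum_iB_{ik}=1+o(1)$. Where $\min p>\eta/4$,
$$\partial_a\log g_k(h_k)=\kappa_k\big(x_k(a)-p(a)\big)\frac{p(h_k)}{g_k(h_k)}=\kappa_k\big(x_k(a)-g_k(a)\big)+e_k(a).$$
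Given $p$, the $e_k$ are martingale differences with $|e_k|\le C|g_k-p|$. Since $\|g_k-p\|_4\le C\sqrt k\,f$, Burkholder's inequality gives $\|\sum_{k<j}e_k\|_4\le Cjf$.

Let $\chi$ be a smooth cutoff supported in $\{\min p>\eta/4\}$ and equal to 1 on $\{\min p\ge\eta/2\}$. Integration by parts gives
$$\mathbb E_j\Big[\chi\,\Xi+\chi\sum_{k<j}e_k+\partial\chi\Big]=0,$$
where
$$\Xi=\sum_{k<j}\kappa_k\Big(x_k-\pi-\sum_{i<k}B_{ik}(x_i-\pi)\Big)-n'(p-\pi),\qquad n'=R+\sum_{k<j}\kappa_k^2\ge\frac j2 .$$
The ratio $\Xi/n'$ is bounded. Both $1-\chi$ and $\partial\chi$ vanish outside an event of negligible probability. Dividing by $n'$ therefore expresses $\mathbb E_jp-\pi$ as a fixed linear combination of the $x_i-\pi$, $i<j$, plus an error of $L^4$ norm at most $Cf$.

Since $\mathbb E_jx_j=\mathbb E_jg_j$, it follows that $r_j=\sum_{i<j}c_iy_i+r'$, for a deterministic vector $c$ and with $\|r'\|_4\le Cf$. Take the expected inner product with $\sum c_iy_i$. By (7) and the near orthogonality of $r_j$ to the $y_i$, we get $|c|\le Cf$. Now (8) completes the proof. ∎

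### Representing a haplotype by Brownian paths

Fix $q$ and its contrasts. For $v=1,2,\dots,d$, run a standard Brownian motion $\zeta_v$ from zero until it hits one of the two nonzero values of $\xi_v$. If it hits the positive value, declare $h=v$ and stop. If all $d$ paths hit their negative values, declare $h=d+1$. Let $\tau_v$ be the duration of path $v$, with $\tau_v=0$ and $\zeta_v=0$ for paths that are not run.

Brownian motion leaves $(-w,u)$ at the top with probability $w/(u+w)$, after mean time $uw$. It follows that $h$ has law $q$, that path $v$ ends at $\xi_v(h)$, and that $\mathbb E\tau_v=1$. The durations have uniformly exponential tails.

Now let $h$ have law $q(1+m\cdot\xi)$, and sample the paths from the above scheme conditionally on the observed $h$. This requires no knowledge of $m$. Relative to the driftless scheme, the paths have density process $1+m\cdot\zeta(t)$, where $\zeta(t)$ lists their current values. By Girsanov's theorem, path $v$ is a standard Brownian motion plus the drift
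$$\frac{m_v}{1+m\cdot\zeta(t)}=m_v+O(|m|^2).\tag{9}$$
The estimate holds when $|m|$ is below a small constant. In that case we also have $\mathbb E\tau_v=1+O(|m|)$, and the tails remain exponential.

Apply this to $h_j$ with $q=q_j$, skipping the block for individual $j$ if $\min q_j<\eta/2$. Then $m_v=\xi_v[\mathbb E_jx_j-q_j]$. Define the observable quantities
$$z_v=(\xi_v[y_i])_{i<j},\qquad S=\sum_vz_v\,\xi_v(h_j),\qquad J=\sum_v\tau_vz_vz_v^T .$$
We have $m_v=b_j\cdot z_v+\xi_v[r_j]$. Let $\zeta_v^\circ$ be the Brownian part of path $v$. Let $\rho_v$ be its integrated drift minus $\tau_v\,b_j\cdot z_v$. Then
$$S=Jb_j+\sum_vz_v\,\zeta_v^\circ(\tau_v)+u,\qquad u=\sum_vz_v\rho_v .\tag{10}$$

Call the past *regular* if $|q_j-\pi|$ and $|\mathbb E_jx_j-q_j|$ are below a sufficiently small constant. By (8), Jensen's inequality and $|g_j-p|\le CNf$, the past is regular except with negligible probability. In the next statement, $J$ and $u$ are replaced by zero when it is not.

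### Second preliminary to Proposition 3: information and bias in one block

*Under A1–A5, in the linear copying model, $\|J\|\le CN\log L$ except with negligible probability, and*
$$\|\mathbb EJ-dI\|\le C(R^{-1/2}+Nf),\qquad |\mathbb Eu|\le C(fR^{-1/2}+Nf^2),\qquad \mathbb E|u|^2\le CNf^2 .$$

**Proof:**

The first claim follows from $|z_v|^2\le CN$ and the exponential tails. By (8) and the first preliminary, $\|m\|_4\le C\sqrt Nf$ on the regular event.

Fix a unit vector $a\in\mathbb R^{j-1}$ and put $y=\sum_ia_iy_i$, so that $\|y\|_4\le C$. By (3),
$$a^T(\mathbb EJ)a=\mathbb E\sum_h\frac{y(h)^2}{\pi(h)}+O\big(\|q_j-\pi\|_2+\|m\|_2\big),$$
up to negligible terms. By (7), the expectation on the right is $d\frac R{R+1}a^T\Gamma_{<j}a$. This proves the bound on $\mathbb EJ$.

By (9), $\rho_v=\tau_v\xi_v[r_j]+O(\tau_v|m|^2)$. Hence
$$\mathbb E|u|^2\le CN(f^2+N^2f^4)\le CNf^2 .$$
Also $\mathbb E_j\rho_v=\xi_v[r_j]+O(|m|^2+|m||r_j|)$. Using (3) again,
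$$a\cdot\mathbb Eu=\mathbb E\sum_h\frac{y(h)r_j(h)}{\pi(h)}+O\Big(\mathbb E\big[|y|\,\big(|r_j||q_j-\pi|+|m|^2+|m||r_j|\big)\big]\Big),$$
up to negligible terms. The first term is negligible by the choice of $b_j$. Hölder's inequality bounds the second by $C(fR^{-1/2}+Nf^2)$. ∎

### Proposition 3: haplotypes can be turned into a matrix with independent entries

*Assume A1–A5.*

*(a) If $R=\infty$, the data can be turned into a reading of $F$ with precision $(1-\varepsilon)L$.*

*(b) If A6 also holds, then for any $R$ permitted by A2 the data can be turned into a reading of $\tilde F$ with precision $(1-\varepsilon)L$.*

**Proof:**

Sample the durations for every individual and block. We first construct independent normal vectors with means $b_2,\dots,b_N$.

*The construction.* Divide the blocks into batches $0,1,\dots,k_*$, where $k_*=\lceil\log L\rceil$. Let $L_k$ be the sum of $d_l$ over batch $k$. Choose $L_0=(1-\varepsilon/4)L+O(1)$, and make the other $L_k$ equal up to $O(1)$. For individual $j$ define
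$$T_0=I,\qquad T_{k+1}=T_k\Big(I-\frac1{L_k}\sum_{l\in\text{batch }k}J_l\Big).$$
Put $G_l=T_k/L_k$ for $l$ in batch $k$. Thus $G_l$ depends only on earlier batches.

Let $Q_j=\sum_lG_lJ_lG_l^T$ and $s^2=1/((1-\varepsilon/2)L)$. If $Q_j\preceq s^2I$, output
$$Y_j=\sum_lG_lS_l+\mathcal N(0,s^2I-Q_j),$$
using fresh noise. Otherwise output zero.

*A good event.* Apply the matrix Bernstein inequality to the $J_l$, truncated at norm $CN\log L$. By the second preliminary and A4, the following holds except with negligible probability. All pasts are regular, and for every individual and batch,
$$\Big\|I-\frac1{L_k}\sum_{l\in\text{batch }k}J_l\Big\|\le\varepsilon_0:=C\big(R^{-1/2}+Nf+(\log L)^{-3}\big).\tag{11}$$
By A2 and (1), $\varepsilon_0^2\log L\to0$. On this event $\|T_k\|\le\varepsilon_0^k$, so
$$\|Q_j\|\le\sum_k\frac{(1+\varepsilon_0)\varepsilon_0^{2k}}{L_k}=\frac{1+o(1)}{L_0}.$$
Therefore $s^2I-Q_j\succeq(c/L)I$.

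*The noise is exactly normal.* Reveal the paths in order of individual, then block, then $v$, then time. Each haplotype is revealed as the outcome of its paths. Since blocks are independent, (9) holds in this filtration.

The sum $\sum_{l,v}G_lz_{lv}\zeta^\circ_{lv}(\tau_{lv})$ is thus the final value of a continuous local martingale $\mathcal M$ with total quadratic variation $Q_j$. Stop $\mathcal M$ if the norm of its quadratic variation reaches $s^2$. Then add fresh normal noise whose covariance is $s^2I$ minus the variation accumulated. Call the result $Z_j$.

For each $a$, the stopped process $\exp(ia\cdot\mathcal M+\frac12a^T\langle\mathcal M\rangle a)$ is a bounded martingale. Hence $Z_j$ has characteristic function $e^{-s^2|a|^2/2}$, conditionally on everything generated for earlier individuals. The $Z_j$ are therefore independent $\mathcal N(0,s^2I)$ vectors.

*The remaining shift.* By telescoping, $\sum_lG_lJ_l=I-T_{k_*+1}$. On the good event no stopping occurs, and (10) gives
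$$Y_j=b_j+Z_j+\Delta_j,\qquad \Delta_j=-T_{k_*+1}b_j+\sum_kT_k\frac1{L_k}\sum_{l\in\text{batch }k}u_l .$$
The first term of $\Delta_j$ is negligible. The $u_l$ are independent across blocks, so the second preliminary gives
$$\|\Delta_j1_{\rm good}\|_2\le C\sum_k\varepsilon_0^k\Big(fR^{-1/2}+Nf^2+f\sqrt{N/L_k}\Big)\le C\Big(fR^{-1/2}+Nf^2+f\sqrt{N/L}\Big).$$

Condition on all the paths. On the good event, $(Y_j)_j$ and $(b_j+Z_j)_j$ are normal with the same covariance, which is at least $(c/L)I$. Their means differ by $(\Delta_j)_j$. Apart from a negligible term, the total variation distance between their unconditional laws is at most
$$C\Big(L\sum_j\mathbb E|\Delta_j|^21_{\rm good}\Big)^{1/2}\le C\Big(\frac{LNf^2}R+LN^3f^4+N^2f^2\Big)^{1/2}\longrightarrow0 .$$

*Part (a).* Let $\Phi$ be $WFW^T$ with its diagonal removed. That diagonal is $O(f)$, so $b_j/\omega_j$ differs from $B(\Phi)_{<j,j}$ by $O(f^2)$ in each entry. This shift costs at most $C(LN^2f^4)^{1/2}=o(1)$ in total variation.

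Divide each $Y_j$ by $\omega_j\ge1$ and top up. We obtain a reading of $B(\Phi)$ with precision $(1-\varepsilon/2)L$. Proposition 2 turns it into a reading of $\Phi$ with precision $(1-\varepsilon)L$. If $R=\infty$, then $\Phi=F$.

*Part (b).* Let $s_1$ be the noise of this reading. Extend it symmetrically and put independent $\mathcal N(0,2s_1^2)$ variables on the diagonal. The result is $WFW^T-D+s_1G$, where $D$ is the diagonal of $WFW^T$ and $G$ belongs to the Gaussian orthogonal ensemble.

Put $O=W\Pi$. By (6), $O^TO=O^TW=\Pi$. Multiplying by $O^T$ on the left and $O$ on the right gives a matrix distributed as
$$\tilde F-O^TDO+s_1\Pi G\Pi .$$
Add an independent copy of $s_1(G-\Pi G\Pi)$ and keep the entries above the diagonal. This is a reading of $\tilde F-O^TDO$ with noise $s_1$.

The off-diagonal part of $O^TDO$ has Frobenius norm at most
$$\|O^TDO-D\|_{\rm F}\le8f\,(\|W-I\|_{\rm F}+1)\le Cf\sqrt{\log N},$$
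because $\|W-I\|_{\rm F}^2\le C\sum_jj/n_j^2$. By A6, this shift costs $o(1)$. ∎

### Discussion of Proposition 3

A discrete observation is represented by a Brownian measurement of random duration. The mean duration equals the information that the observation carries, and the fluctuations average out over blocks. This is why no constant factor is lost. The panel in part (b) can be far smaller than the sample, since the running frequency $q_j$ does nearly all of the centring.

## 4: From the matrix to haplotypes

### Preliminary to Proposition 4: spending precision adaptively

*Suppose we observe $Y\sim\mathcal N(\beta,\Omega^{-1})$ with $\Omega$ known. Without knowing $\beta$, we can simulate a sequence of Brownian paths with drifts $z_t\cdot\beta$, each run until its exit time $\tau_t$ from an interval. The vectors $z_t$ and the intervals may depend on earlier paths. The simulation is exact as long as $\sum_t\tau_tz_tz_t^T\prec\Omega$.*

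**Proof:**

If $z=0$, use a fresh driftless path. Otherwise put $u=\Omega^{-1}z$, $T=1/(z\cdot u)$ and $w=Tz\cdot Y$. Then $w\sim\mathcal N(Tz\cdot\beta,T)$, independently of $Y-uw$. A Brownian bridge $\zeta$ from $0$ to $w$ over $[0,T]$ is therefore a Brownian motion with drift $z\cdot\beta$.

Its exit time satisfies $\tau<T$ exactly when $\tau zz^T\prec\Omega$. On that event, put
$$Y'=Y-uw+u\,\frac{T\,(w-\zeta(\tau))}{T-\tau}.$$
By the strong Markov property, given the stopped path, $Y'$ is normal with mean $\beta$ and covariance
$$\Omega^{-1}+\frac{T\tau}{T-\tau}uu^T=(\Omega-\tau zz^T)^{-1}.$$
Continue with $Y'$. Only the exit time and the exit side need to be sampled. ∎

### Proposition 4: the matrix can be turned into haplotypes

*Under A1–A5, a reading of $F$ with precision $(1+\varepsilon)L$ can be turned into the data.*

**Proof:**

By Proposition 2 we obtain independent vectors with laws
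$$\mathcal N\big(\beta_j,\ I/((1+\varepsilon/2)L)\big),\qquad \beta_j=B(F)_{<j,j}.$$
Draw the ancestral frequencies as in A2 and condition on them. Except with negligible probability, all their entries are at least $\eta/4$.

Generate individuals in order. For individual $j$ in each block, use the contrasts for $p$ and put $z_v=(\xi_v(h_i))_{i<j}$. Run the path scheme of Section 3, giving path $v$ the constant drift $m_v=\beta_j\cdot z_v$. Let $h_j$ be the outcome. By the preliminary result, the $j$th normal vector simulates these paths exactly unless the norm of $\sum_lJ_l$ reaches $(1+\varepsilon/2)L$.

Compare this process with the linear copying model, to which paths are attached as in Section 3 with known frequencies $p$. There the drift is given by (9), with the same $m$, and $|m|\le CNf$. The two drifts differ by $O(|m|^2)$. By Girsanov's theorem, the relative entropy of the linear copying process with respect to the constant-drift process is at most
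$$C\sum_{j,l}\mathbb E|m|^4\le CLN^3f^4=o(1).$$

In the linear copying process, (11) applies with $R=\infty$, $\pi=p$ and $\eta/4$ in place of $\eta$. It gives $\sum_lJ_l\preceq(1+o(1))L\,I$ for all $j$, except with negligible probability. The simulation therefore fails with probability $o(1)$, and its output is within $o(1)$ of the linear copying model. Proposition 1 completes the proof. ∎

### Corollary 1: every method transfers

*(a) Assume A1–A5 with $R=\infty$. Any method applied to a reading of $F$ with precision $(1-\varepsilon)L$ can be reproduced from the data. Any method applied to the data can be reproduced from a reading of $F$ with precision $(1+\varepsilon)L$. The output laws agree up to $o(1)$, uniformly over drift laws, and the extra running time is polynomial in $L$.*

*(b) Fix $K\ge2$. Let $N\to\infty$ with $N(\log L)^{10}\le L\le N^{O(1)}$, and assume A1 and A2. Partition the individuals at random into $K$ equal populations, each with independent Dirichlet drift of size $K\lambda/\sqrt{NL}$, where $\lambda>0$ is fixed. Compare these data with the Gaussian block model*
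$$Y_{ij}=\frac{K\lambda}{\sqrt N}\,1_{\{i,j\text{ in the same population}\}}+\mathcal N(0,1),\qquad i<j.$$
*The infimum of the values of $\lambda$ at which the partition can be recovered better than chance by a fixed margin is the same in the two models. This holds both for unrestricted methods and for polynomial-time methods.*

**Proof:**

Part (a) follows by composing the method with Proposition 3 or Proposition 4.

In part (b), A3–A6 hold with $f\asymp(NL)^{-1/2}$. The row sums of $F$ are a known constant, so $F-\tilde F$ is a known multiple of $\mathbf 1\mathbf 1^T$. Readings of $F$ and $\tilde F$ are therefore interchangeable. After scaling, a reading of $F$ with precision $(1\pm\varepsilon)L$ is the Gaussian block model at $\lambda\sqrt{1\pm\varepsilon}$. By Propositions 3(b) and 4, success in either model at $\lambda$ gives success in the other at values arbitrarily close to $\lambda$. ∎

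### Discussion of Proposition 4

In Corollary 1(b), $\lambda=1$ is both the PCA threshold and the spectral threshold of the Gaussian block model. It is conjectured that efficient recovery in block models is impossible below the spectral threshold (Decelle et al. 2011; Lesieur et al. 2017). Within this model, the expectation that no efficient method finds structure below the PCA threshold is thus equivalent to the Gaussian form of that conjecture. We do not prove the conjecture.

The precision $L$ is sharp in both directions. Suppose either conversion could be improved by a constant factor, for $R=\infty$ and $f\asymp(NL)^{-1/2}$. Composing it with the other would increase the precision of a reading by a constant factor. This would increase the total variation distance between readings of two matrices at Frobenius distance $L^{-1/2}$, which no procedure can do.

The scale in A5 is also sharp for Proposition 4. Take $N\ge3$, $Nf\to0$, SNPs with known frequency $1/4$, and a single population with drift $f/2$. The drift may be Beta, or a symmetrically clipped normal with the same variance. Both laws satisfy A3 with the same $F$. The per-SNP statistic $\sum_{i<j<k}\xi(h_i)\xi(h_j)\xi(h_k)$ has second moment $O(N^3)$ under both. Its mean has order $N^3f^2$ under the first and is zero under the second. If $LN^3f^4\to\infty$, its sum over SNPs distinguishes the two laws, so no conversion from a reading of $F$ can reproduce both.

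## 5: The fineSTRUCTURE model

### Proposition 5: conversion to and from counts

*Assume A1–A6.*

*(a) The data can be turned into a count matrix with independent multinomial rows. Row $i$ has $\lfloor(1-\varepsilon)L(N-1)/2\rfloor$ trials and probabilities proportional to $1+\tilde F_{ij}$, $j\ne i$.*

*(b) Independent Poisson counts with means $(1+\varepsilon)L(1+F_{ij})/2$, $i\ne j$, can be turned into the data. If $R=\infty$, the data can be turned into such counts with $1-\varepsilon$ in place of $1+\varepsilon$.*

**Proof:**

Let $n\asymp L$ be an integer and $|b|\le4f$. By A6, $t=b\sqrt n$ is bounded. Couple $X\sim\text{Poisson}(n)$ and $Z\sim\mathcal N(0,1)$ by their quantiles, and put $X^*=(X-n)/\sqrt n$. A standardized sum of $n$ independent copies of a variable with finite sixth moment is within $O(n^{-1/2})$ of a normal variable in $L^4$ under this coupling (Bobkov 2018). Thus $\|X^*-Z\|_4\le Cn^{-1/2}$.

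Reweight this joint law by either
$$\Lambda_1=(1+b)^Xe^{-nb}\qquad\text{or}\qquad\Lambda_2=e^{tZ-t^2/2}.$$
The first makes $X$ Poisson with mean $n(1+b)$ and preserves the law of $Z$ given $X$. The second makes $Z$ normal with mean $t$ and preserves the law of $X$ given $Z$. Both weights have bounded second moments, and
$$\log(\Lambda_1/\Lambda_2)=t(X^*-Z)+O\big(|b|(1+|X^*|)\big).$$
Consequently,
$$\mathbb E\big(\sqrt{\Lambda_1}-\sqrt{\Lambda_2}\big)^2\le\tfrac14\,\mathbb E\big[(\Lambda_1+\Lambda_2)\log^2(\Lambda_1/\Lambda_2)\big]\le Cb^2 .$$

The two conditional laws do not depend on $b$. Applying them entry by entry converts between a reading of a symmetric matrix $H$ with precision $n$ and independent Poisson$(n(1+H_{ij}))$ counts for $i<j$. For $H=F$ or $\tilde F$, the total variation error is $O(Nf)$.

A count for an unordered pair splits by fair coin tosses into two independent Poisson counts, and adding them reverses the split. Thinning lowers the means by any known factor. Part (b) now follows from Propositions 3(a) and 4.

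For part (a), use Proposition 3(b) to obtain a reading of $\tilde F$ with precision $n=\lfloor(1-\varepsilon/2)L\rfloor$, and convert it to counts for ordered pairs. Except with negligible probability, every row total exceeds the required number of trials. Keep that many counted items from each row, chosen uniformly. The resulting rows are independent and multinomial. ∎

### Discussion of Proposition 5

If each block is one chunk, a row of the coancestry matrix sums to $M$, and fineSTRUCTURE treats it as $M/c$ multinomial trials. Matching this to Proposition 5 gives
$$c=\frac{2M}{(N-1)L}.$$
For unlinked SNPs this is $2/(N-1)$, the haploid value of Lawson et al. (2012). For linked markers satisfying A1–A3 it gives an explicit correction. A block with $d+1$ common haplotypes is worth $d$ unlinked SNPs, however many markers it contains.

The counts in Proposition 5 are produced by our procedure. We make no claim that the counts produced by chromosome painting have this law. The procedures are polynomial but are not intended as practical software, and we have not optimized the power of the logarithm in A4. Rare haplotypes, and recombination within blocks after the populations separate, lie outside the assumptions.
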